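# The Capacitated Vehicle Routing Problem: Stronger Pseudo-Polynomial Bounds, with a Guarantee for Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set partitioning formulation with elementary routes gives a strong lower bound for the *Capacitated Vehicle Routing Problem* (CVRP), but its pricing problem is strongly $\mathcal{NP}$-hard. Letchford and Salazar-González asked how strong a linear programming relaxation can be if it must be solvable in pseudo-polynomial time. We give a family of such relaxations. They dominate the best relaxation of those authors for arbitrary costs, and can exceed it by an unbounded factor.

For symmetric costs that obey the triangle inequality, we also prove a worst-case guarantee. For every fixed $\varepsilon>0$, some member of the family is within a factor $11/6+\varepsilon$ of the elementary set partitioning bound, or $7/4+\varepsilon$ for unit demands. The best earlier factors that we know of are $5/2$ and $2$. A variant of polynomial size attains the same two guarantees.

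**Keywords:** vehicle routing, linear programming relaxations, column generation, worst-case analysis.

## 1 Introduction

Exact methods for vehicle routing depend on good lower bounds. We study such bounds for the *capacitated* vehicle routing problem (CVRP) of Dantzig and Ramser [8]. An instance has a depot, $n$ customers with positive integer demands $q_i$, an integer vehicle capacity $Q\ge\max_i q_i$, and a positive travel cost for each ordered pair of locations. One seeks the cheapest set of routes through the depot that serves each customer once and gives no vehicle a load above $Q$.

The leading exact algorithms rest on set partitioning formulations [12, 18]. Ideally their columns would be *elementary* routes, which repeat no customer. We call that formulation `SPE`. Since pricing for `SPE` is strongly $\mathcal{NP}$-hard, Letchford and Salazar-González [17] looked for the strongest linear programming (LP) relaxation that can be solved in pseudo-polynomial time. Their best one, `nSP+AP`, is dominated by `SPE`. They tested it computationally, but did not bound its distance from `SPE`.

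For each fixed integer $k\ge2$, we define a *ring relaxation* $\mathtt R_k$ and prove the following.

- For arbitrary costs, the combination of $\mathtt R_k$ with `nSP+AP` can be solved in pseudo-polynomial time. Its bound lies between those of `nSP+AP` and `SPE`. For $k\ge9$, it can exceed the former by an arbitrarily large factor.
- For symmetric costs obeying the triangle inequality, the `SPE` bound is at most $11/6+O(1/k)$ times the bound from $\mathtt R_k$. For unit demands, the factor is $7/4+O(1/k)$.
- For such costs, an LP whose size is polynomial in $n$ alone attains the same two factors. We do not claim that this smaller LP dominates `nSP+AP`.

These factors are measured against the `SPE` bound. They are not approximation ratios for the CVRP itself.

Section 2 reviews the literature, and Section 3 defines the relaxations. Section 4 treats arbitrary costs, and Section 5 contains the worst-case analysis. Section 6 lists some open questions.

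We use the following conventions. The fleet is unlimited. The depot is node $0$, the customer set is $V_c=\{1,\dots,n\}$, and $V=V_c\cup\{0\}$. As in [17], the arc set $A$ contains all ordered pairs of distinct nodes, except pairs of customers with $q_i+q_j>Q$. Rational costs $c_{ij}>0$ are given for all pairs. We call them *metric* if they are symmetric and obey the triangle inequality. The arcs leaving and entering a set $S$ are $\delta^+(S)$ and $\delta^-(S)$, and an undirected cut is $\delta(S)$. For a vector $x$ and an index set $Y$, we write $x(Y)=\sum_{i\in Y}x_i$. Finally, $\mathrm{LB}(\cdot)$ is the value of an LP relaxation, and $\mathrm{OPT}$ is the optimal cost.

## 2 Literature Review

We recall the formulations that we build on, and then the relevant worst-case results.

### 2.1 Set partitioning formulations

Every relaxation in this paper minimizes $c^Tx$ over vectors $x\in\mathbb R_+^A$ that satisfy the degree equations

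$$x(\delta^+(v))=x(\delta^-(v))=1\qquad(v\in V_c).\tag{1}$$

We also need the *subtour elimination* inequalities

$$x(\delta^+(S))\ge1\qquad(\emptyset\ne S\subseteq V_c).\tag{2}$$

By a *route* we mean an elementary route of load at most $Q$. The LP relaxation of `SPE`, due to Balinski and Quandt [4], requires $x$ to be a non-negative combination of incidence vectors of routes.

The formulation `nSP` also allows walks that revisit customers, with demand counted at every visit. Its pricing problem is a shortest path problem in a network with $O(nQ)$ nodes (see [12]). Intermediate relaxations forbid short cycles [16], or cycles within prescribed neighbourhoods [3].

### 2.2 The arc-packing formulation

The *arc-packing* formulation `AP` of [17] has a variable $\Phi_{ij}^{ST}\ge0$ for each arc $(i,j)$ and each *compatible* pair $(S,T)$. Here $S$ and $T$ are the customers served before and after the arc. Compatibility means that they are disjoint, that $q(S\cup T)\le Q$, that $i\in S$ (or $S=\emptyset$ if $i=0$), and that $j\in T$ (or $T=\emptyset$ if $j=0$). Put

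$$x_{ij}=\sum_{S,T}\Phi_{ij}^{ST},\qquad f^u_{ij}=\sum_{S,T:\,u\in T}\Phi_{ij}^{ST},\qquad g^u_{ij}=\sum_{S,T:\,u\in S}\Phi_{ij}^{ST}.$$

The LP relaxation consists of (1) and

$$f^u(\delta^-(v))=f^u(\delta^+(v))=g^v(\delta^-(u))=g^v(\delta^+(u))\qquad(u,v\in V_c,\ u\ne v).\tag{3}$$

In `nSP+AP`, the same $x$ must be feasible for both `nSP` and `AP`. It is proved in [17] that this relaxation implies (2), is dominated by `SPE`, and can be solved in pseudo-polynomial time.

### 2.3 Worst-case results

Suppose that the costs are metric. Let $\mathrm{TSP}$ be the cost of a cheapest tour through $V$, and define the *radial bound*

$$\mathrm{Rad}=\frac2Q\sum_{v\in V_c}q_vc_{0v}.$$

The tour partitioning heuristics of [1, 15] give

$$\mathrm{OPT}\le\mathrm{TSP}+2\,\mathrm{Rad},\qquad\text{and}\qquad\mathrm{OPT}\le\mathrm{TSP}+\mathrm{Rad}\ \text{ for unit demands}\tag{4}$$

(see also [5, Theorem 5]). Wolsey's argument [21] shows that

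$$\mathrm{TSP}\le\tfrac32\,c^Tx\qquad\text{whenever $x\ge0$ satisfies (1) and (2).}\tag{5}$$

Indeed, some spanning tree costs at most $c^Tx$ by [9], and its parities can be corrected at cost at most $c^Tx/2$ by [10].

An $\alpha$-approximation algorithm yields a lower bound within a factor $\alpha$ of $\mathrm{OPT}$, and hence of $\mathrm{LB}(\mathtt{SPE})$: divide the cost of its solution by $\alpha$. The classical ratios were improved by Blauth, Traub and Vygen [5]. Friggstad et al. [11] went further by solving the set partitioning LP for the customers of large demand only. More recently, Wang [20] obtained the ratio $5/2$ for general demands. As reported in [20], Zhao and Xiao obtained the ratio $2$ for unit demands. We know of no better earlier guarantee relative to $\mathrm{LB}(\mathtt{SPE})$ for general metric costs, even in pseudo-polynomial time.

We borrow several ideas.

- Dynamic programming over nested cuts that are crossed only a few times comes from work on orienteering and the path TSP [6, 19, 22].
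- Guessing closely spaced nodes of an unknown solution comes from [2, 7].
- We use the primal-dual method of Goemans and Williamson [14], and we interpolate between trees at a critical Lagrange multiplier, in the spirit of Garg [13].
- We save twice the distance to the farthest customer of each route. A saving of this form also appears in the tour of Zhao and Xiao (see [20, Theorem 2.3]), which spans all customers and ignores the capacity.

Our task is to obtain this saving for a single route, whose customers are unknown and whose load must not exceed $Q$.

## 3 New Relaxations of the CVRP

We divide the customers into rings around the depot. Where a route crosses a circle about the depot at most $k$ times, we record the crossing arcs exactly. Within each ring, we record a bounded number of customers and describe the remainder by an LP.

### 3.1 States and blocks

Fix $k\ge2$. Put $h_0=0$ and $h_i=c_{0i}$, and number the customers so that $h_1\le\dots\le h_n$. For $0\le i\le n$, let $C_i$ be the set of arcs with exactly one end in $\{0,\dots,i\}$. Let $d(u,v)$ be the shortest path distance from $u$ to $v$ in the complete digraph. For metric costs, $d=c$.

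A *labelled arc* is an arc together with a label in $\{0,\dots,Q\}$. The label represents the amount delivered before the arc is traversed. A *state* is a pair $(i,E)$, where $E$ is a set of at most $k$ labelled arcs of $C_i$. A state is *initial* if $i=0$ and $E$ consists of one arc leaving the depot, with label $0$, and one arc entering it. The *final* state is $(n,\emptyset)$.

Let $(i,E)$ and $(j,E')$ be states with $i<j$ that contain the same labelled arcs of $C_i\cap C_j$. Every other member of $E\cup E'$ has exactly one end in the *ring* $I=\{i+1,\dots,j\}$. A *block* from $(i,E)$ to $(j,E')$ consists of the following data.

**(a)** A partition of those other members into $m$ pairs, where necessarily $0\le m\le k$. Pair $\nu$ consists of an arc entering $I$ at a node $s_\nu$, followed by an arc with a larger label leaving $I$ from a node $t_\nu$. The sum of the $m$ label differences is denoted by $B$.

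**(b)** For each $\nu$, a sequence of distinct customers of $I$ that starts at $s_\nu$ and ends at $t_\nu$. The sequences are disjoint and contain at most $2k^3+3k$ customers in total. These customers are the *terminals*, and they form the set $X$. Two consecutive terminals of a sequence form a *link*.

**(c)** A *radius* $\rho\in\{d(u,v):u,v\in V\}$, with $\rho=0$ if $|X|<k$.

Let $q^*$ be the $k$-th largest demand in $X$, or $0$ if $|X|<k$. The customers available to the block are

$$U=X\cup\{v\in I:\ q_v\le q^*\text{ and }d(u,v)\le\rho\text{ for some }u\in X\}.$$

Let $\sigma$ and $\tau$ be the incidence vectors of $\{s_1,\dots,s_m\}$ and $\{t_1,\dots,t_m\}$. The *block polytope* has a variable $\xi_a\ge0$ for each arc with both ends in $U$, and a variable $y_v\in[0,1]$ for each $v\in U$. All other components of $\xi$ and $y$ are zero. Its constraints are

$$y_v=1\qquad(v\in X),\tag{6}$$

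$$\xi(\delta^-(v))+\sigma_v=\xi(\delta^+(v))+\tau_v=y_v\qquad(v\in U),\tag{7}$$

$$\xi(\delta^-(S))+\sigma(S)\ge y_v\qquad(v\in S\subseteq U),\tag{8}$$

$$q^Ty=B,\tag{9}$$

$$\xi_{uv}=1\qquad((u,v)\text{ a link with }d(u,v)>\rho),\tag{10}$$

$$c^T\xi\ge k^3\rho,\tag{11}$$

$$\xi(C_l)+|(E\cup E')\cap C_l|\ge k\qquad(i<l<j).\tag{12}$$

Blocks with an empty polytope are discarded. If $\rho=0$, then $U=X$, and (7) and (10) force $\xi$ to be the incidence vector of the links.

### 3.2 Pseudo-routes

A *pseudo-route* is a chain of blocks leading from an initial state to the final state, together with a point in each block polytope. Let $\mathcal E$ be the set of labelled arcs that occur in its states. Its *arc vector* $b$ counts each member of $\mathcal E$ once and adds the vectors $\xi$ of the blocks. Its *visit vector* $y$ is the sum of the vectors $y$ of the blocks.

**Lemma 1**

*(i) The incidence vector of every route is the arc vector of a pseudo-route.*

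*(ii) In a pseudo-route, $\mathcal E$ can be arranged in a sequence that starts and ends at the depot, and whose consecutive pairs are exactly the pairs of the blocks. Moreover, $q^Ty\le Q$, and $b(\delta^-(v))=y_v$ for all $v\in V_c$.*

**Proof.** (i) Label the arcs of the route by the amounts delivered. Take a state at each $i$ for which the route has at most $k$ arcs in $C_i$. This includes $i=0$ and $i=n$. The route meets the ring between two consecutive states in at most $k$ paths. Pair the arcs that enter and leave each path, and let $\xi$ and $y$ be the incidence vectors of the paths.

If the paths contain fewer than $k$ customers, make all of them terminals and set $\rho=0$. Otherwise, put $L=c^T\xi$, and let $\rho$ be the largest value of $d$ that does not exceed $L/k^3$. Take as terminals the ends of the paths and their $k$ customers of largest demand. Then walk along each path, accumulating cost. Whenever the total exceeds $L/k^3$, make both ends of the last arc terminals and reset the total to zero. There are fewer than $k^3$ resets, so $|X|\le2k^3+3k$.

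The subpath between consecutive terminals is now a single arc, or has cost at most $L/k^3$. In the second case, all its nodes are within distance $\rho$ of its first node. Hence the paths lie in $U$ and (10) holds. The other constraints are immediate.

(ii) The cuts $C_l$ that contain a given arc have consecutive indices. A member of $\mathcal E$ therefore belongs to every state of the chain whose cut contains it. In particular, the two arcs of the initial state are the only members that meet the depot.

The two ends of a member of $\mathcal E$ never lie in the same ring. So a member whose head is a customer comes first in exactly one pair, and a member whose tail is a customer comes second in exactly one pair. Labels increase within pairs, so the pairs join up into a single sequence.

The numbers $B$ add up to the last label, and (9) gives $q^Ty\le Q$. The final claim follows from (7). $\square$

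Let $\mathcal K_k$ be the convex cone generated by the arc vectors of pseudo-routes. The *ring relaxation* $\mathtt R_k$ is

$$\min\{c^Tx:\ x\text{ satisfies (1) and (2)},\ x\in\mathcal K_k\}.$$

Adding the constraint $x\in\mathcal K_k$ to `nSP+AP` gives the relaxation $\mathtt{nSP{+}AP{+}R}_k$, which dominates $\mathtt R_k$.

## 4 Theoretical Results for Arbitrary Costs

In this section, the costs need not be symmetric or obey the triangle inequality.

### 4.1 The strength of the ring relaxations

**Theorem 1** *For every $k\ge2$,*

$$\mathrm{LB}(\mathtt{nSP{+}AP})\le\mathrm{LB}(\mathtt{nSP{+}AP{+}R}_k)\le\mathrm{LB}(\mathtt{SPE}).$$

*The second inequality is an equation if no $k$ customers fit in one vehicle.*

**Proof.** The first inequality is trivial. Each route defines a vector $\Phi$ that satisfies the homogeneous equations (3). It is also a column of `nSP`, and it lies in $\mathcal K_k$ by Lemma 1. This gives the second inequality.

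Every block of a pseudo-route has $q(X)\le B\le Q$. If no $k$ customers fit in one vehicle, then $|X|<k$, and so $\rho=0$. By Lemma 1(ii), every pseudo-route is then a route. $\square$

The next example is built on a well-known fractional point of the subtour relaxation of the TSP.

**Proposition 1** *For every $M\ge2$, there is a symmetric instance with eight customers and unit demands such that $\mathrm{LB}(\mathtt{nSP{+}AP})\le9$, while $\mathrm{LB}(\mathtt{nSP{+}AP{+}R}_k)\ge9+(M-1)/2$ for all $k\ge9$. For $M=2$, the instance is metric.*

**Proof.** Take two triangles $a_1a_2a_3$ and $a_1'a_2'a_3'$, and three paths $a_io_ia_i'$. These twelve edges cost $1$, and all others cost $M$. The depot is $o_1$, and $Q=32$.

Let $x$ equal $1/2$ on both orientations of each path edge, and $1/4$ on both orientations of each triangle edge. Then $c^Tx=9$, and every node has in-degree and out-degree $1$. By considering how many triangles a set $S$ splits, one checks that $x(\delta^+(S))\ge1$ whenever $\emptyset\ne S\subsetneq V$.

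Cut an Euler tour of $4x$ at the depot. This gives four walks with $32$ customer visits in total, so $x$ is feasible for `nSP`.

For each customer $u$, there is a unit flow from the depot to $u$ within the capacities $x$. Let $\varphi^u_{ij}=-\varphi^u_{ji}$ be its net value on $(i,j)$. It equals $x_{ij}$ on all arcs that leave the depot or enter $u$.

For an arc with $x_{ij}>0$, put each customer $u$ independently into $T$ with probability $(1+\varphi^u_{ij}/x_{ij})/2$, and into $S$ otherwise. The resulting pair is always compatible with $(i,j)$. Let $\Phi^{ST}_{ij}$ be $x_{ij}$ times its probability. Then $f^u=(x+\varphi^u)/2$ and $g^u=(x-\varphi^u)/2$, so all four terms in (3) equal $1/2$. Thus $x$ is feasible for `AP`.

Now consider a solution of the LP relaxation of `SPE`. A route that uses only edges of cost $1$ and visits $o_2$ or $o_3$ must visit $a_1$. It cannot visit both $o_2$ and $o_3$, since it would then pass between the triangles exactly three times. Such routes therefore supply at most one of the two visits needed at $o_2$ and $o_3$. So the routes containing an edge of cost $M$ have total weight at least $1/2$.

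Each route has one more arc than it has customers, and the total weight of all routes is at least $1$. Hence $\mathrm{LB}(\mathtt{SPE})\ge9+(M-1)/2$. Now apply Theorem 1. $\square$

### 4.2 Solving the ring relaxations

**Theorem 2** *Both $\mathtt R_k$ and $\mathtt{nSP{+}AP{+}R}_k$ can be written as explicit LPs with $(nQ)^{O(k^3)}$ variables and constraints. For fixed $k$, they can be solved in pseudo-polynomial time.*

**Proof.** Form an acyclic network whose nodes are the states and whose arcs are the blocks. It has $(nQ)^{O(k^3)}$ arcs.

For a fixed $v$, the constraints (8) say that $y_v$ units can flow to $v$, with supplies at most $\sigma$ and capacities $\xi$. So each block polytope has an extended formulation of size polynomial in $n$. The same device handles (2).

Give each block $\mathcal B$ a variable $\lambda_{\mathcal B}\ge0$, and impose flow conservation at all states that are neither initial nor final. Multiply the constant terms in the formulation of each block polytope by $\lambda_{\mathcal B}$, and call the scaled arc variables $\xi^{\mathcal B}$. Let $\chi^{\mathcal B}$ count the arcs in the set $E\setminus E'$ of the block, and impose

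$$x=\sum_{\mathcal B}\bigl(\lambda_{\mathcal B}\chi^{\mathcal B}+\xi^{\mathcal B}\bigr).$$

Along a chain, each member of $\mathcal E$ lies in $E\setminus E'$ for exactly one block. Also, $\lambda_{\mathcal B}=0$ forces $\xi^{\mathcal B}=0$. Decomposing $\lambda$ into paths shows that this system projects onto $\mathcal K_k$.

The walks of `nSP` are the source-sink paths of an acyclic network with $O(nQ)$ nodes. So are the pairs compatible with a given arc: process the customers in turn, assign each to $S$, to $T$ or to neither, and record the load. Flows in these networks describe `nSP+AP`. Any polynomial-time LP algorithm now applies. $\square$

## 5 Worst-Case Analysis for Metric Costs

The plan is to take optimal dual prices for `SPE` and convert each pseudo-route into a route. Dual feasibility of that route then limits the total price that the pseudo-route can collect.

### 5.1 Trees with a load limit

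The main difficulty is that (9) controls only a fractional load. The next lemma rounds this load, leaving just one connected piece fractional.

**Lemma 2** *Let $U$ be a finite set with $\emptyset\ne X\subseteq U$. Give each edge of the complete graph on $U$ a length $0<\ell_e\le D$, and each node a demand $q_v>0$ and a prize $p_v\ge0$. Suppose that $w\ge0$, $\kappa\ge0$ and $y\in[0,1]^U$ satisfy $y_v=1$ on $X$ and*

$$w(\delta(S))+\kappa(S)\ge2y_v\qquad(v\in S\subseteq U).\tag{13}$$

*Put $\Lambda=\ell^Tw-p^Ty+(\kappa(U)+2)D$. Then there are trees $T$ and $P$, disjoint sets $Z\subseteq V(T)$ and $Z'\subseteq V(P)$, and a number $\theta\in[0,1]$, such that $X\subseteq Z$, every edge of $P$ is shorter than $D$, and*

$$q(Z)+\theta q(Z')\le q^Ty,\qquad\ell(T)-p(Z)+\theta\bigl(\ell(P)-p(Z')\bigr)\le\Lambda.$$

**Proof.** We may assume that $|U|\ge2$.

*Step 1: a dual solution for each multiplier.* For $\mu\ge0$, define budgets

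$$\beta_v=\tfrac12\max\{0,\,p_v-\mu q_v\}\quad(v\notin X),\qquad\beta_v=\infty\quad(v\in X).$$

For a vector $\eta\ge0$ indexed by the non-empty subsets of $U$, write $\eta[Y]=\sum_{S\subseteq Y}\eta_S$. Call a set $Y$ *saturated* if $\eta[Y]=\beta(Y)$. Call an edge $e$ *tight* if $\sum_{S:\,e\in\delta(S)}\eta_S=\ell_e$.

A *growth* is a sequence of at most $3|U|$ phases. Each phase has a non-negative duration and a partition of $U$ into at least two parts, each declared *active* or *inactive*. The first partition consists of singletons. After a phase, either the partition is kept or two parts are merged along an edge. The last phase ends with a merger that produces $U$, so the merging edges form a spanning tree. Starting from zero, $\eta_S$ rises at unit rate while $S$ is an active part. We require:

- **(G1)** At the end, $\sum_{S:\,e\in\delta(S)}\eta_S\le\ell_e$ for all $e$, and all merging edges are tight.
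- **(G2)** At the end, $\eta[Y]\le\beta(Y)$ for all $Y\subseteq U$.
- **(G3)** An inactive part is saturated at the start of its phase.

The procedure of [14] produces a growth. It keeps the unsaturated parts active, and ends a phase when an active part becomes saturated or an edge between two parts is tight. It enforces (G2) on every set that is ever a part. These sets form a laminar family, so (G2) follows for all $Y$.

The part containing a fixed node of $X$ is always active. Apply (G1) to an edge from that node to the other part of the last phase. This shows that every growth lasts at most $D$ in total.

We claim that *all growths for a given $\mu$ produce the same $\eta$*. Consider a time at which a positive duration remains, and the phase that runs just after it. A merging edge is tight from the moment of its merger, so each part is connected by currently tight edges. By (G1) and (G2), an active part is currently unsaturated and has no tight edge leaving it. A union of inactive parts is saturated.

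Hence the active parts are exactly the unsaturated components of the current graph of tight edges. Also, a positive duration remains exactly when that graph is disconnected. So the current $\eta$ determines how the process continues, which proves the claim.

From now on, "tight" and "saturated" refer to the final $\eta$. The function $\eta[\cdot]$ is supermodular, so (G2) implies that unions of saturated sets are saturated.

*Step 2: pruned trees.* Call a spanning tree $F$ *conforming* if its edges are tight and the induced subgraph $F[S]$ is connected whenever $\eta_S>0$. The tree of any growth is conforming.

Given a conforming $F$ and a set $Y\subseteq U$, consider the sets $W\supseteq X\cup Y$ for which $F[W]$ is connected and $U\setminus W$ is saturated. They include $U$ and are closed under intersection. Let $W(F,Y)$ be the smallest one. We show that, if $|Y|\le4$ and $W=W(F,Y)$, then

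$$\ell(F[W])-2\beta(W\setminus X)\le\ell^Tw-2\sum_{v\notin X}\beta_vy_v+(\kappa(U)+2)D.\tag{14}$$

Fix any growth and one of its phases of positive duration. The union $O$ of the inactive parts is saturated. Each $S\subseteq O$ with $\eta_S>0$ lies in one component of $F[O]$. By (G2), each such component is therefore saturated, and in particular it avoids $X$.

The active parts and the components of $F[O]$ partition $U$ into sets that are connected in $F$. Contracting their intersections with $W$ turns $F[W]$ into a tree. If a component of $F[O]$ is a leaf of this tree, it must meet $Y$, since otherwise it could be removed from $W$. There are thus at most four such leaves.

It follows that, if $a$ active parts meet $W$, their degrees add up to at most $2a+2$. Multiply by the duration and sum over the phases. Since the edges of $F$ are tight,

$$\ell(F[W])\le2\sum_{S:\,S\cap W\ne\emptyset}\eta_S+2D=2\eta[U]-2\beta(U\setminus W)+2D.\tag{15}$$

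Put $\hat y_S=\max_{v\in S}y_v$. By (G1), (13) and the bound $\sum_{S\ni v}\eta_S\le D$,

$$2\sum_S\eta_S\hat y_S\le\ell^Tw+\kappa(U)D.$$

By (G2),

$$\sum_S\eta_S(1-\hat y_S)=\int_0^1\eta\bigl[\{v:y_v<t\}\bigr]\,dt\le\sum_{v\notin X}\beta_v(1-y_v).$$

These two inequalities bound $2\eta[U]$. Substituting that bound into (15) gives (14).

*Step 3: two nested trees.* Consider pairs $(T,Z)$, where $T$ is a tree and $X\subseteq Z\subseteq V(T)$. Call such a pair *light* if $q(Z)\le q^Ty$, and *heavy* otherwise. Call it *good* for $\mu$ if

$$\ell(T)-p(Z)+\mu\bigl(q(Z)-q^Ty\bigr)\le\Lambda.\tag{16}$$

Let $N^-=X\cup\{v:p_v>\mu q_v\}$ and $N^+=X\cup\{v:p_v\ge\mu q_v\}$. By (14), the pair

$$\Gamma(F,Y)=\bigl(F[W],\,W\cap N^-\bigr),\qquad W=W(F,Y),$$

is good whenever $F$ is conforming and $|Y|\le4$.

Call a pair *admissible* for $\mu$ if it is good and has the form $(F[W],W\cap N)$, where $F$ is the tree of a growth, $U\setminus W$ is saturated, and $N^-\subseteq N\subseteq N^+$. Every $\mu$ has an admissible pair, namely $\Gamma(F,\emptyset)$.

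Fix $W$, $N$ and the discrete data of a growth. There are finitely many choices. For each choice, admissibility is expressed by equations and weak inequalities between continuous functions of $\mu$ and the durations, and the durations lie in $[0,D]$. So the multipliers with a light admissible pair form a closed set, as do those with a heavy one. The two sets cover $[0,\infty)$, and the first contains all large $\mu$.

If $\mu=0$ has a light admissible pair, the lemma holds with $\theta=0$, $Z'=\emptyset$ and a one-node tree $P$. Otherwise both closed sets are non-empty, so they intersect. Fix a $\mu$ with both a light and a heavy admissible pair. By Step 1, the two pairs refer to the same $\eta$.

We connect them by a sequence of good pairs. Say that one pair *contains* another if both its tree and its set do. An admissible pair with spanning tree $F$ contains $\Gamma(F,\emptyset)$.

The conforming trees are the spanning trees of the tight graph that maximize the linear function $\sum_{S:\,\eta_S>0}|E(F[S])|$. Hence any two of them are connected by single exchanges through conforming trees.

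Let $F'=F-e+f$ be such an exchange, and let $Y$ consist of the ends of $e$ and $f$. A set containing $Y$ induces equally many edges in $F$ and $F'$. It is therefore connected in both or in neither, and so

$$W(F,\emptyset)\subseteq W(F,Y)=W(F',Y)\supseteq W(F',\emptyset).$$

We obtain a sequence of good pairs, running from a light pair to a heavy one, in which consecutive pairs are nested or have the same set $Z$. Thus some good light pair $(T_1,Z_1)$ is contained in a good heavy pair $(T_2,Z_2)$.

*Step 4: interpolation.* Choose $\theta_0\in[0,1)$ with $(1-\theta_0)q(Z_1)+\theta_0q(Z_2)=q^Ty$. Averaging (16) eliminates $\mu$:

$$(1-\theta_0)\bigl(\ell(T_1)-p(Z_1)\bigr)+\theta_0\bigl(\ell(T_2)-p(Z_2)\bigr)\le\Lambda.\tag{17}$$

Root $T_2$ at a node of $X$. Delete the nodes of $T_1$ and all edges of length $D$. Each remaining component $P$ is a *piece*. Its *charge* $\omega_P$ is $\ell(P)$ plus the length of the edge from its top node to that node's parent. Each node of $(Z_2\setminus Z_1)\cap V(T_1)$ is also a piece, with charge zero.

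The charges add up to $\ell(T_2)-\ell(T_1)$, and the sets $Z_P=Z_2\cap V(P)$ partition $Z_2\setminus Z_1$. Moreover, any piece can be added to $T_1$ for at most its charge. Indeed, its parent edge either ends in $T_1$, or has length $D$ and can be replaced by any edge to $T_1$.

Now minimize $\sum_P\theta_P(\omega_P-p(Z_P))$ subject to

$$\sum_P\theta_Pq(Z_P)=q^Ty-q(Z_1),\qquad0\le\theta_P\le1.$$

Setting every $\theta_P$ to $\theta_0$ is feasible, and an optimal vertex has at most one fractional component. Add the pieces with $\theta_P=1$ to $(T_1,Z_1)$ to obtain $(T,Z)$. The fractional piece supplies $P$, $Z'$ and $\theta$. If there is none, take $\theta=0$ as before. The lemma follows from (17). $\square$

### 5.2 From pseudo-routes to routes

We first round a single block.

**Lemma 3** *Let the costs be metric, let $\pi\in\mathbb R_+^{V_c}$, and let $(\xi,y)$ lie in a block polytope. There are a multigraph $J$ with $X\subseteq V(J)\subseteq U$ and a set $\hat Z\subseteq V(J)$ such that:*

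*(i) $J$ has the same odd-degree nodes as the graph with edges $s_\nu t_\nu$, for $\nu=1,\dots,m$;*

*(ii) $J$ connects each $s_\nu$ to $t_\nu$, and each component of $J$ contains some $s_\nu$;*

*(iii) $q(\hat Z)\le B$;*

*(iv) $c(J)-\pi(\hat Z)\le(2+17/k)\,c^T\xi-(1-1/k)\,\pi^Ty$.*

**Proof.** If $\rho=0$, let $J$ consist of the terminals and links, and put $\hat Z=X$. So assume that $\rho>0$, and hence $|X|\ge k$. Put

$$D=k\rho,\qquad\gamma=1+2/k,\qquad\ell_e=\min\{c_e,D\},\qquad p=\pi/(2\gamma).$$

Let $w_{uv}=\xi_{uv}+\xi_{vu}$ and $\kappa=\sigma+\tau$. Then (7) and (8) imply (13), and $\kappa(U)\le2k$. Take $T,P,Z,Z',\theta$ from Lemma 2. For $v\in U$, let $\bar v$ be a nearest terminal. It lies within distance $\rho$ of $v$.

*The forest.* Delete from $T$ the edges of cost greater than $D$. Then scan the links, and all edges on $V(T)$ of cost at most $\gamma D=D+2\rho$. Add each one that joins two different components, and call the resulting forest $T^*$.

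We add no more edges than we deleted, and each deleted edge had $\ell_e=D$. An added edge of cost above $\gamma D$ is a link. It has $w_e\ge1$ by (10), and its cost is $D+(c_e-\ell_e)$. Therefore

$$c(T^*)\le\gamma\,\ell(T)+(c-\ell)^Tw.\tag{18}$$

The forest connects each $s_\nu$ to $t_\nu$, and each $v\in V(T)$ to $\bar v$. So each of its components contains some $s_\nu$. For an edge $uv$ of $P$, we have $c_{uv}=\ell_{uv}<D$, so $\bar u$ and $\bar v$ are within distance $D+2\rho$. Hence all terminals $\bar v$ with $v\in V(P)$ lie in one component of $T^*$.

*The fractional piece.* Suppose that $Z'\ne\emptyset$. Doubling and shortcutting $P$ gives a cyclic order of $Z'$ of cost at most $2\ell(P)$. Place $Z'$ in this order on a circle of circumference $q(Z')$, leaving a gap of $q_v$ after each node $v$. Choose a uniformly random half-open interval of length $\theta q(Z')$. Let $Z''$ be the set of nodes in it, and let $P''$ be the path through them in order.

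Each node is chosen with probability $\theta$, and the edge to its successor is used only if it is chosen. So some outcome satisfies

$$c(P'')-\pi(Z'')\le\theta\bigl(2\ell(P)-\pi(Z')\bigr).\tag{19}$$

Every chosen node but the last has its whole gap inside the interval. Since $Z'$ contains no terminal, $q(Z'')\le\theta q(Z')+q^*$. If $Z'=\emptyset$, let $Z''$ and $P''$ be empty.

If $P''$ is non-empty, extend it from its ends $u$ and $v$ to $\bar u$ and $\bar v$. This costs at most $2\rho$.

*The multigraph.* Take the symmetric difference of the paths in $T^*$ that join each $s_\nu$ to $t_\nu$ and, if $P''$ is non-empty, $\bar u$ to $\bar v$. Let $J$ contain the nodes of $T^*$, one copy of each edge in this symmetric difference, two copies of every other edge of $T^*$, and the extended $P''$. Then (i) and (ii) hold.

By (18), (19) and Lemma 2,

$$\begin{aligned}c(J)-\pi(Z\cup Z'')&\le2\gamma\Lambda+2(c-\ell)^Tw+2\rho\\&\le2\gamma\,c^T\xi+\bigl(4\gamma k(k+1)+2\bigr)\rho-\pi^Ty\\&\le(2+17/k)\,c^T\xi-\pi^Ty.\end{aligned}$$

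The last step uses (11), together with $4\gamma k(k+1)+2\le13k^2$ for $k\ge2$.

Finally, $q(Z\cup Z'')\le B+q^*$. Among the $k$ terminals of largest demand, choose one of least price, and remove it from $Z\cup Z''$ to obtain $\hat Z$. Its demand is at least $q^*$ and its price is at most $\pi^Ty/k$. This gives (iii) and (iv). $\square$

Lemma 3 doubles the cost inside the rings. The arcs between rings are paid for only once, which produces the saving in the next result. Call $\pi\in\mathbb R_+^{V_c}$ *dual feasible* if the total price of the customers on any route is at most the cost of that route.

**Proposition 2** *Let the costs be metric, and let $\pi$ be dual feasible. Consider a pseudo-route with arc vector $b$ and visit vector $y$, and put $H=\max\{h_v:y_v>0\}$. Then*

$$(1-1/k)\,\pi^Ty+2H\le(2+19/k)\,c^Tb.$$

**Proof.** By Lemma 1(ii), the arcs of $\mathcal E$ and the edges $s_\nu t_\nu$ of all blocks form a closed walk through the depot. In each block, replace those edges by the multigraph $J$ of Lemma 3. The result is connected and has even degrees.

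Shortcut an Euler tour so that it visits only the depot and the sets $\hat Z$. These sets are disjoint and have total demand at most $Q$, so we obtain a route, unless they are all empty. In either case,

$$\sum\pi(\hat Z)\le c(\mathcal E)+\sum c(J),$$

where the sums run over the blocks. By Lemma 3(iv),

$$(1-1/k)\,\pi^Ty\le c(\mathcal E)+(2+17/k)\sum c^T\xi\le(2+17/k)\,c^Tb-c(\mathcal E).\tag{20}$$

For $l<n$, give the cut $C_l$ the *width* $h_{l+1}-h_l$. By the triangle inequality, the cost of an arc is at least the total width of the cuts that contain it. If the chain has no state at $l$, then $b(C_l)\ge k$ by (12). All such cuts together therefore have width at most $c^Tb/k$.

Let $v$ attain the maximum that defines $H$. The cuts $C_l$ with $l<v$ have total width $H$. The closed walk above visits the ring of $v$, and its edges $s_\nu t_\nu$ stay inside rings. So $\mathcal E$ has at least two members in $C_l$ whenever $l<v$ and the chain has a state at $l$. Hence

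$$c(\mathcal E)\ge2H-2c^Tb/k.$$

Substituting this into (20) completes the proof. $\square$

### 5.3 The guarantee

**Theorem 3** *For metric costs and every $k\ge2$,*

$$\mathrm{LB}(\mathtt{SPE})\le\frac{11k+76}{6k-4}\,\mathrm{LB}(\mathtt R_k).$$

*If, in addition, all demands equal one, then*

$$\mathrm{LB}(\mathtt{SPE})\le\frac{7k+38}{4k-2}\,\mathrm{LB}(\mathtt R_k).$$

*Both bounds also hold for $\mathtt{nSP{+}AP{+}R}_k$.*

**Proof.** Removing a customer from a route does not raise its cost. So $\mathrm{LB}(\mathtt{SPE})$ is unchanged if each customer need only be covered at least once. By LP duality, there is a dual feasible $\pi$ with $\pi(V_c)=\mathrm{LB}(\mathtt{SPE})$.

Let $x=\sum_r\lambda_rb^r$ be optimal for $\mathtt R_k$, where $r$ ranges over pseudo-routes and $\lambda\ge0$. By (1) and Lemma 1(ii), $\sum_r\lambda_ry^r_v=1$ for every customer $v$. Since $q^Ty^r\le Q$,

$$\mathrm{Rad}=\frac2Q\sum_r\lambda_r\sum_vq_vh_vy_v^r\le2\sum_r\lambda_rH_r.$$

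Summing Proposition 2 with the weights $\lambda_r$ now gives

$$(1-1/k)\,\mathrm{LB}(\mathtt{SPE})+\mathrm{Rad}\le(2+19/k)\,c^Tx.\tag{21}$$

On the other hand, (4) and (5) give

$$\mathrm{LB}(\mathtt{SPE})\le\mathrm{OPT}\le\tfrac32\,c^Tx+2\,\mathrm{Rad}.\tag{22}$$

Adding twice (21) to (22) yields

$$(3-2/k)\,\mathrm{LB}(\mathtt{SPE})\le(11/2+38/k)\,c^Tx,$$

which is the first claim. For unit demands, (22) holds with $\mathrm{Rad}$ in place of $2\,\mathrm{Rad}$, and we add (21) once. The last claim holds because $\mathtt{nSP{+}AP{+}R}_k$ dominates $\mathtt R_k$. $\square$

Inequality (21) says that, up to a relative error of $O(1/k)$, the ring bound lies at least halfway from the radial bound to the `SPE` bound.

### 5.4 Removing the dependence on the capacity

**Theorem 4** *For metric costs and fixed $k\ge2$, one can construct in polynomial time an LP relaxation with $n^{O(k^3)}$ variables and constraints whose value $z$ satisfies*

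$$z\le\mathrm{LB}(\mathtt{SPE})\le\bigl(11/6+O(1/k)\bigr)z.$$

*For unit demands, $11/6$ can be replaced by $7/4$.*

**Proof.** For each set $L$ of $k$ customers with $q(L)\le Q$, put $q_L=\min_{v\in L}q_v$ and $u=q_L/n$. Define an auxiliary instance whose customers are those in $L$ and all others of demand at most $q_L$. Members of $L$ get demand $1$, and each other customer $v$ gets demand $\lceil q_v/u\rceil\le n$. The capacity is

$$Q_L=\min\bigl\{n^2,\ n+\lfloor(Q-q(L))/u\rfloor\bigr\}.$$

Any two of these customers have true total demand at most $q(L)$, so all arcs of the auxiliary instance belong to $A$.

Our LP imposes (1) and (2). It also requires $x$ to lie in the sum of the cones $\mathcal K_k$ of all auxiliary instances and the cone generated by the routes with fewer than $k$ customers. Since $Q_L\le n^2$, the proof of Theorem 2 gives the stated size.

Consider a route whose $k$ customers of largest demand form $L$. Its auxiliary load is an integer, and is at most both $n^2$ and $n+(Q-q(L))/u$. The route is therefore feasible in the auxiliary instance. Lemma 1(i) now gives $z\le\mathrm{LB}(\mathtt{SPE})$.

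Conversely, take any vector with entries in $[0,1]$ and auxiliary load at most $Q_L$. Its true load outside $L$ is at most $uQ_L\le Q-q(L)+q_L$. This has two consequences.

First, every auxiliary pseudo-route has true load at most $Q+q_L\le(1+1/k)Q$.

Second, an auxiliary route that omits a member of $L$ is a true route. One that contains all of $L$ becomes a true route when the member of $L$ of least price is removed. So, if $\pi$ is dual feasible for the true instance, then $(1-1/k)\pi$ is dual feasible for each auxiliary instance.

Apply Proposition 2 in each auxiliary instance. The routes with fewer than $k$ customers satisfy its conclusion directly, since a route costs at least $\pi^Ty$ and at least $2H$. Summing as in Theorem 3, we obtain

$$(1-1/k)^2\,\mathrm{LB}(\mathtt{SPE})+\frac{\mathrm{Rad}}{1+1/k}\le(2+19/k)\,z.$$

Eliminating $\mathrm{Rad}$ with (22), or with its unit-demand version, gives the two bounds. $\square$

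## 6 Conclusion

The ring relaxations strengthen `nSP+AP` for arbitrary costs and remain solvable in pseudo-polynomial time for fixed $k$. For metric costs, they come within $11/6+\varepsilon$ of the elementary set partitioning bound, or $7/4+\varepsilon$ for unit demands. The exponent in their size grows like $k^3$, so the results are theoretical, and we have run no computational experiments.

Several questions remain. We do not know whether either constant is tight, or whether $3/2$ can be attained. The worst-case analysis uses symmetry when it doubles trees, and it gives no guarantee for asymmetric costs. The worst-case ratio between `SPE` and `nSP+AP` for metric costs is also unknown to us. Finally, it may be worth testing whether a few rings and terminals, chosen adaptively, improve the bounds in practice.
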